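# Distribution-free improvement of location estimators for spherically symmetric samples with concave loss

Claude

*Autonomous unpublished manuscript*

Let $X_1,\dots,X_n$ be independent and spherically symmetric about $\theta\in\mathbb R^p$, $p\ge3$, with otherwise unknown distributions. Consider a convex M-estimator with a sufficiently regular score, such as the sample mean or the spatial median. We give a single shrinkage estimator whose risk is no larger for every $n$, every $\theta$, all such distributions and every nondecreasing concave function of squared error. For identically distributed observations satisfying two moment conditions, it is asymptotically the positive-part James–Stein estimator with the full constant $p-2$. For $n\ge3$, a less explicit distribution-free improvement is obtained for every smooth equivariant estimator that is symmetric in the observations.

*AMS subject classifications.* Primary 62C15; secondary 62H12, 62G35.

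*Key words and phrases.* Stein estimation, spherical symmetry, concave loss, M-estimator, spatial median.

## 1. Introduction

Brandwein and Strawderman [2] showed that, for $p\ge4$, shrinkage improves on a spherically symmetric observation when the loss is a concave function of squared error. They observed that this applies to an equivariant estimator computed from a sample, and they suggested robust estimators as an application. Their shrinkage constant, however, is calculated from the distribution of the errors and from the loss. A robust estimator is used precisely when that distribution is unknown. Here we show that the improvement can be had without knowing either.

Our model is

$$X_i=\theta+r_iU_i,\qquad i=1,\dots,n. \tag{1.1}$$

The $U_i$ are independent and uniform on the unit sphere of $\mathbb R^p$. The radii $r_i\ge0$ are independent of the $U_i$ and have an arbitrary joint distribution. This covers independent spherically symmetric observations, with no assumption about densities or moments. The risk of $\delta$ is

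$$R(\delta,\theta)=E_\theta f(|\delta-\theta|^2), \tag{1.2}$$

where $f$ is continuous, nondecreasing and concave, and $f(0)=0$. We call $\delta$ *uniformly as good as* $T$ if $R(\delta,\theta)\le R(T,\theta)$ for all $\theta$, all distributions (1.1) and all such $f$.

Earlier exact results require more knowledge of the errors. Brown's general inadmissibility theorem [5] concerns a specified distribution. The constants in the later work on concave loss [3, 14] depend on the distribution and the loss. Hwang [11] obtained improvement under all nondecreasing losses at once for certain distributions, including the multivariate $t$. Brown and Hwang [6] showed that this is impossible for a normal mean with identity covariance.

Cellier and Fourdrinier [8] obtained distribution-free domination of least squares under quadratic loss; see also the survey [4]. They require the entire error vector to be spherically symmetric, which for independent observations forces normality. For robust and other nonlinear estimators, results such as those of Sen and Saleh [16] and Hansen [10] compare asymptotic risks. We know of no published exact domination result over the model (1.1), even for the spatial median under quadratic loss.

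Throughout, $p\ge3$ and $T$ is equivariant under translations and orthogonal transformations. Put

$$J_v(x)=(1-v/|x|^2)^+x,\qquad J_v(0)=0,$$

so that $|J_v(x)-x|\le\sqrt v$. This is the positive-part rule of [1, 13]. Our estimators are $\delta=J_{s^2}(T)$, where $s\ge0$ is an invariant statistic.

Section 2 gives a condition under which $\delta$ is uniformly as good as $T$. Section 3 contains the main result, Theorem 3.1. There $T$ is a convex M-estimator whose score satisfies (3.1), and $s^2$ is $p-2$ times a sandwich variance estimate, smoothly switched off when a diagnostic computed from the residuals is large. The switching threshold does not depend on $n$, the distribution or the loss. We prove that such a threshold exists but do not evaluate it numerically. Section 4 gives examples and shows that the switch cannot be omitted. Section 5 treats general equivariant estimators and small samples.

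## 2. Shrinkage by a random amount with respect to concave functions of quadratic loss

Let $Y=T-\theta$. For constant $s$, the theorem of [2] specializes as follows.

**Theorem A.** *If $p\ge4$ and $0<Ef'(|Y|^2)<\infty$, the risk of $J_v(T)$ is at most that of $T$ provided*

$$0\le v\le\frac{2(p-2)}p\,\frac{Ef'(|Y|^2)}{E[|Y|^{-2}f'(|Y|^2)]}.$$

If $Y$ has mass arbitrarily near $0$, this bound has infimum zero over $f$. We therefore use the argument of [2] when $|Y|$ is large compared with $s$, and a different argument when it is not.

Write Ave for a uniform average, $\mathbb B_m=\{|y|\le m\}$, and

$$Q_\theta(\rho,v)=\rho^2-\operatorname{Ave}_{|y|=\rho}|J_v(\theta+y)-\theta|^2,$$

$$G_{f,\theta}(\rho,v)=f(\rho^2)-\operatorname{Ave}_{|y|=\rho}f(|J_v(\theta+y)-\theta|^2).$$

A common rotation of the errors preserves their distribution, fixes $s$ and rotates $Y$. Hence

$$R(\delta,\theta)=E\big[f(|Y|^2)-G_{f,\theta}(|Y|,s^2)\big]. \tag{2.1}$$

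With $f'$ the right derivative, the tangent line inequality used in [2] gives

$$G_{f,\theta}(\rho,v)\ge f'(\rho^2)\,Q_\theta(\rho,v),\qquad\rho>0. \tag{2.2}$$

**Lemma 2.1.** *If $0<14\sqrt v\le\rho$, then $Q_\theta(\rho,v)>0$ for all $\theta$.*

**Proof.** By scaling, take $\rho=1$. Put $x=\theta+y$ and $g=\min(1,v/|x|^2)$. Then $J_v(x)=x-gx$, $\operatorname{div}(gx)\ge(p-2)g$ and $g^2|x|^2\le vg$. The divergence theorem, used as in [3], gives

$$Q_\theta(1,v)\ge\tfrac23\operatorname{Ave}_{|y|\le1}g-v\operatorname{Ave}_{|y|=1}g.$$

Let $d=(1+|\theta|)^{-2}$. On the ball $g\ge vd$, so it suffices to show that the last average is less than $2d/3$.

If $|\theta|\ge2$, then $g\le9vd<2d/3$. If $|\theta|\le2$, use $g\le\sqrt v/|x|$. Newton's formula and Jensen's inequality give

$$\operatorname{Ave}_{|y|=1}|x|^{-1}\le\big(\operatorname{Ave}_{|y|=1}|x|^{2-p}\big)^{1/(p-2)}=1/\max(1,|\theta|)\le1. \tag{2.3}$$

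The average of $g$ is thus at most $1/14\le9d/14<2d/3$. ∎

Let $\ell_r(y)=(r^2-|y|^2)^+$ and $w_\kappa(y)=e^{-\kappa|y|^2/2}$. The next proof integrates along rays from the origin, as Hwang and Casella [12] did for coverage probabilities.

**Lemma 2.2.** *For each $m$ there is $c=c(p,m)>0$ such that, for $0<r\le m$, $0\le\kappa\le p-2$ and all $\theta$,*

$$\int\big[\ell_r(J_1(\theta+y)-\theta)-\ell_r(y)\big]w_\kappa(y)\,dy\ge\frac{c\,r^{p+2}}{1+|\theta|^2}.$$

**Proof.** Let $H(\lambda)=\int\ell_r(J_\lambda(x)-\theta)\,w_\kappa(x-\theta)\,dx$ for $0\le\lambda\le1$. The left side is $H(1)-H(0)$. The integrand has bounded support and its $\lambda$-derivative is bounded by $2r/|x|$. So $H$ is absolutely continuous and may be differentiated under the integral.

On the ray $x=\xi e$, $|e|=1$, put $\mu=\theta\cdot e$, $d^2=|\theta|^2-\mu^2$ and $t=\xi-\lambda/\xi$. Only rays with $h^2=r^2-d^2>0$ contribute. The contribution to $H'(\lambda)$ is

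$$2e^{-\kappa d^2/2}\int_{\xi_-}^{\xi_+}(t-\mu)\,q(\xi)\,\xi^\beta\,d\xi, \tag{2.4}$$

where

$$q(\xi)=\xi^{\kappa\lambda}e^{-\kappa(\xi-\mu)^2/2},\qquad\beta=p-2-\kappa\lambda\ge1-\lambda.$$

The interval of integration, if nonempty, corresponds to $\max(0,\mu-h)<t<\mu+h$.

Let $D(\xi)$ and $F(\xi)$ be the integrals over $(\xi,\xi_+)$ of $t-\mu$ and of $(t-\mu)q$, respectively. For $t\ge0$, the derivative $d\xi/dt$ is increasing and lies in $[\frac12,1]$. Thus a $t$-interval symmetric about $\mu$ contributes a nonnegative amount to $D$, and

$$\tfrac12r^2\ge D(\xi)\ge\tfrac14\big[h^2-(t-\mu)^2\big]=\tfrac14\ell_r(J_\lambda(x)-\theta).$$

Since $q'/q=-\kappa(t-\mu)$, we have $q=q(\xi_+)e^{\kappa D}$. Therefore

$$F=q(\xi_+)\int_0^De^{\kappa u}\,du\ge e^{-\kappa r^2/2}qD.$$

On integrating by parts, the integral in (2.4) is at least $\beta\int F\xi^{\beta-1}d\xi$. Integration over $e$ now gives

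$$H'(\lambda)\ge\tfrac12(1-\lambda)e^{-\kappa r^2/2}\int_{|x|^2>\lambda}\ell_r(J_\lambda(x)-\theta)\,\frac{w_\kappa(x-\theta)}{|x|^2}\,dx.$$

Where the integrand is positive, $|x-\theta|\le m+1$, so the fraction is at least a constant times $(1+|\theta|^2)^{-1}$. The map $J_\lambda$ takes $\{|x|^2>\lambda\}$ onto $\mathbb R^p\setminus\{0\}$ with Jacobian $(1-\lambda/|x|^2)^{p-1}(1+\lambda/|x|^2)\le1$. So the remaining factor integrates to at least $\int\ell_r$, which is a constant times $r^{p+2}$. Integrating over $\lambda$ proves the lemma. ∎

Call a pair $(w,v)$ of positive functions on $\mathbb B_M$ an *$\varepsilon$-profile* if, for some $\kappa\in[0,p-2]$,

$$\|\log(w/w_\kappa)\|_{C^4}\le\varepsilon,\qquad\|v-1\|_{C^4}\le\varepsilon.$$

**Lemma 2.3.** *There are $M\ge28$ and $\varepsilon>0$, depending only on $p$, such that*

$$\int_{\mathbb B_M}G_{f,\theta}(|y|,v(y))\,w(y)\,dy>0 \tag{2.5}$$

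*for every $\varepsilon$-profile, every $\theta$ and every $f\not\equiv0$ in (1.2).*

**Proof.** We take $\varepsilon\le\frac12$. On $[0,(M+2)^2]$, $f$ is the integral of the functions $\min(t,r^2)$ against a nonzero positive measure in $r>0$. So it suffices to treat $f(t)=\min(t,r^2)$.

*Large $r$.* The function $\tilde Q=(1+|\theta|^2)Q_\theta(\rho,v)$ is continuous in $(\rho,v,|\theta|)$. By the divergence theorem it extends continuously to $|\theta|=\infty$, with value $2(p-2)v\rho^2/p-v^2$. Consider

$$\int_{\mathbb B_m}\tilde Q(|y|,1,|\theta|)\,w_\kappa(y)\,dy \tag{2.6}$$

as a continuous function of $(\kappa,|\theta|)$ on the compact set $[0,p-2]\times[0,\infty]$. By Lemma 2.1 it is nondecreasing in $m\ge14$. Its limit as $m\to\infty$ is positive in every case:

- If $\kappa>0$ and $|\theta|<\infty$, integration by parts shows that the limit is a positive multiple of $\int[2\kappa^{-1}\operatorname{div}(gx)-g^2|x|^2]w_\kappa\ge\int gw_\kappa$. Here $g$ is as in Lemma 2.1, with $v=1$.
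- If $\kappa>0$ and $|\theta|=\infty$, it is a positive multiple of $2(p-2)/\kappa-1$.
- If $\kappa=0$, it is infinite. For finite $\theta$ this follows from $Q_\theta(\rho,1)\to2$ as $\rho\to\infty$.

By compactness, some $m\ge28$ makes (2.6) positive on the whole set. Fix this $m$ and put $M=m+2$. Uniform continuity then gives

$$\int_{\mathbb B_m}Q_\theta(|y|,v(y))\,w(y)\,dy>0$$

for all $\theta$ and all $\varepsilon$-profiles, if $\varepsilon$ is small. For $|y|\ge m$ this integrand is positive by Lemma 2.1. Hence (2.2) proves (2.5) for $r>m$.

For $r\le m$, the left side of (2.5) is the average, over the direction of $\theta$, of

$$I(\theta)=\int_{\mathbb B_M}\big[\ell_r(J_{v(y)}(\theta+y)-\theta)-\ell_r(y)\big]w(y)\,dy.$$

For the profile $(w_\kappa,1)$ this is the integral in Lemma 2.2.

*Small $r$ and large $\theta$.* Write $\theta=e/\tau$, with $|e|=1$ and $\tau$ small and of either sign. Then

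$$J_{v(y)}(\theta+y)-\theta=y-\tau v(y)\frac{e+\tau y}{|e+\tau y|^2}.$$

This is a diffeomorphism of $\mathbb B_M$ onto a set containing $\mathbb B_m$. Let $q_\tau$ be the density on $\mathbb B_m$ of the image of $w(y)\,dy$. We have $q_0=w$, and $q_\tau$ has three $\tau$-derivatives, bounded uniformly over profiles. Thus

$$I(\theta)+I(-\theta)=\tau^2\int\ell_r\,\ddot q_0+O(|\tau|^3r^{p+2}).$$

The second derivative $\ddot q_0$ is a polynomial in $y$, $e$ and the derivatives of $w$ and $v$ of order at most three. It therefore differs by $O(\varepsilon)$ from its value for $(w_\kappa,1)$. For that profile, Lemma 2.2 with $\tau\to0$ gives $\int\ell_r\ddot q_0\ge2cr^{p+2}$. So there is $\Theta=\Theta(p)$ such that $I(\theta)+I(-\theta)>0$ for $|\theta|\ge\Theta$ and all sufficiently small $\varepsilon$.

*Small $r$ and $|\theta|\le\Theta$.* Put $\Lambda_v(x)=x/\sqrt v$ for $|x|^2\le v$. For $|x|^2>v$ put

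$$\Lambda_v(x)=\tfrac12\big(t+\sqrt{t^2+4}\big)\frac x{|x|},\qquad t=|x|-v/|x|.$$

Then $J_1\circ\Lambda_v=J_v$. The two formulas are smooth where they are used, agree when $|x|^2=v$, and reduce to $x$ when $v=1$. Consequently the map $y\mapsto\Lambda_{v(y)}(\theta+y)-\theta$ differs from the identity by $O(\varepsilon)$, both uniformly and in Lipschitz constant. It is one-to-one, its Jacobian is $1+O(\varepsilon)$, and its image contains $\mathbb B_{m+1}$.

Changing variables by this map and applying Lemma 2.2, we obtain

$$I(\theta)\ge(1-C\varepsilon)\Big[\int\ell_rw_\kappa+\frac{cr^{p+2}}{1+\Theta^2}\Big]-(1+C\varepsilon)\int\ell_rw_\kappa,$$

with $C=C(p)$. Since $\int\ell_rw_\kappa=O(r^{p+2})$, the right side is positive for small $\varepsilon$, uniformly in $r\le m$. ∎

From now on $M$ and $\varepsilon$ are the constants of Lemma 2.3.

**Theorem 2.1.** *Suppose that, for $\theta=0$ and each fixed choice of the radii, there is an event $\mathcal E$ with the following properties.*

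(i) *Outside $\mathcal E$, $|T|\ge14s$.*

(ii) *The samples in $\mathcal E$ have measurable coordinates $(z,y)$, with $y$ ranging over $\mathbb B_M$, in which the sampling distribution restricted to $\mathcal E$ is $w_z(y)\,dy\,\nu(dz)$ for some measure $\nu$, and*

$$T=s_zy,\qquad s^2=s_z^2v_z(y).$$

*Here $s_z>0$ and $(w_z,v_z)$ is an $\varepsilon$-profile.*

*Then $J_{s^2}(T)$ is uniformly as good as $T$. Its risk is strictly smaller at every $\theta$ if $f$ is strictly increasing, $T$ has finite risk and $P(s>0)>0$.*

**Proof.** We may assume that $T$ has finite risk. Condition on the radii and use (2.1), noting that the distribution of $(Y,s)$ does not depend on $\theta$.

Outside $\mathcal E$ we have $G_{f,\theta}(|Y|,s^2)\ge0$ by (2.2) and Lemma 2.1. The inequality is strict when $s>0$ and $f$ is strictly increasing. On $\mathcal E$, integrate first over $y$ and apply Lemma 2.3 with the loss function $t\mapsto f(s_z^2t)$ and the parameter $\theta/s_z$. ∎

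## 3. Improving on M-estimators when the distribution is unknown

Let $\psi$ be positive, nondecreasing and smooth on $(0,\infty)$, with

$$|t^j\psi^{(j)}(t)|\le L\psi(t),\qquad1\le j\le6. \tag{3.1}$$

Let $T$ minimize the convex function $t\mapsto\sum_i\int_0^{|X_i-t|}\psi$. The minimizer is unique unless the sample is collinear. In that case take the midpoint of the minimizing segment.

Put $\Psi(x)=\psi(|x|)x/|x|$. For a list $e=(e_1,\dots,e_n)$ of nonzero vectors define

$$A=\sum D\Psi(e_i),\quad B=\sum\Psi(e_i)\Psi(e_i)',\quad a=\frac{\operatorname{tr}A}p,\quad b=\frac{\operatorname{tr}B}p,\quad\sigma^2=\frac b{a^2},$$

and, using the Frobenius norm,

$$\Gamma=\Big[\sum_i\Big(\frac{\psi(|e_i|)^4}{b^2}+\frac{\sigma^4}{|e_i|^4}\Big)\Big]^{1/4}+\|A/a-I\|^2+\|B/b-I\|^2. \tag{3.2}$$

A hat denotes evaluation at the residuals $\hat e_i=X_i-T$. Thus $\hat\sigma^2$ is a sandwich estimate of the variance of a coordinate of $T$. The diagnostic $\hat\Gamma$ is small when no residual has undue influence and the residuals are nearly isotropic.

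Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Our estimator is

$$\delta=\Big(1-\frac{s^2}{|T|^2}\Big)^+T,\qquad s=\sqrt{p-2}\;\hat\sigma\,\chi(\hat\Gamma/\gamma), \tag{3.3}$$

with $s=0$ if some residual vanishes.

**Theorem 3.1.** *Let $p\ge3$. There is $\gamma_0>0$, depending only on $p$, $L$ and $\chi$, such that the following hold for each $\gamma\in(0,\gamma_0]$.*

(i) *For every $n$, the estimator (3.3) is uniformly as good as $T$.*

(ii) *There is $n_0=n_0(p,\gamma)$ such that, for $n\ge n_0$, its risk is strictly smaller at every $\theta$, provided the observations are i.i.d. and nondegenerate, $f$ is strictly increasing and $T$ has finite risk.*

(iii) *Suppose the errors are i.i.d. from a fixed distribution with $E\psi(r_1)^2<\infty$ and $Er_1^{-2}<\infty$. Put*

$$\tau^2=\frac{p\,E\psi(r_1)^2}{\{E[\psi'(r_1)+(p-1)\psi(r_1)/r_1]\}^2}.$$

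*Then $\sqrt n(T-\theta)/\tau\Rightarrow N(0,I)$, $n\hat\sigma^2\to\tau^2$ in probability, and $P(\chi(\hat\Gamma/\gamma)=1)\to1$. Consequently, if $\theta_n=\tau\mu/\sqrt n$,*

$$\sqrt n(\delta-\theta_n)/\tau\Rightarrow J_{p-2}(W)-\mu,\qquad W\sim N(\mu,I).$$

The limit in (iii) is the error of the positive-part James–Stein estimator in a normal model with known variance. The exact guarantee in (i) therefore costs none of that estimator's asymptotic gain.

In the rest of this section, $O(\eta)$ denotes a function whose derivatives of orders $0$ to $5$, in the indicated bounded variables, are at most $C\eta$. The constant $C$ is independent of $n$, $i$, $\gamma$ and the sample. We always take $\gamma$ sufficiently small.

**Lemma 3.1.** *Suppose $\Gamma(e)<2\gamma$ and $e_i(y)=e_i+|e_i|O(\gamma)$ for all $i$. When $e$ is replaced by $e(y)$, the matrices $A$ and $B$ change by $aO(\gamma)$ and $bO(\gamma)$, the numbers $a,b,\sigma$ are multiplied by $1+O(\gamma)$, and $\Gamma$ changes by $O(\gamma^{3/2})$.*

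**Proof.** By (3.1), $|D^j\Psi(x)|\le C\psi(|e_i|)|e_i|^{-j}$ for $j\le6$ and $|x-e_i|\le|e_i|/2$. So $\Psi(e_i)$ changes by $\psi(|e_i|)O(\gamma)$, and $D\Psi(e_i)$ changes by $\psi(|e_i|)|e_i|^{-1}O(\gamma)$. Also

$$\operatorname{tr}D\Psi(x)=\psi'(|x|)+(p-1)\psi(|x|)/|x|,$$

so that $\sum\psi(|e_i|)/|e_i|\le2a$. Summing over $i$ proves the statements about $A,B,a,b,\sigma$.

Each summand in the first term of (3.2) is multiplied by $1+O(\gamma)$, so that term changes by $O(\gamma^2)$. The matrices $A/a-I$ and $B/b-I$ have norm less than $\sqrt{2\gamma}$ and change by $O(\gamma)$. Their squared norms therefore change by $O(\gamma^{3/2})$. ∎

**Proof of Theorem 3.1.** For (i) we verify the conditions of Theorem 2.1. Take $\theta=0$ and fix the radii.

If some $r_i=0$, then $\hat e_i=-T$, and $s>0$ implies $\hat\sigma<\gamma|T|$. We may then take $\mathcal E$ empty. So assume that all $r_i>0$. Write $\psi_i=\psi(r_i)$, and for a list $u$ of unit vectors write $ru=(r_iu_i)_i$ and $S(u)=\sum\psi_iu_i$. Let $P_i=I-u_iu_i'$ and

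$$N=\{u:S(u)=0,\ \Gamma(ru)<2\gamma\}.$$

On $N$ the $u_i$ span $\mathbb R^p$, because $B$ is nonsingular. Hence $S$ is a submersion there and $N$ is a manifold.

*Step 1. Coordinates.* For $u\in N$ and $h\in\mathbb R^p$ with $\max_i\psi_i|h|<1$, define unit vectors

$$U_i=\lambda_iu_i+\psi_ih,\qquad\lambda_i=c_i-\psi_i\,h\cdot u_i>0,\qquad c_i=(1-\psi_i^2|P_ih|^2)^{1/2}. \tag{3.4}$$

For equal weights, this inverts the geometric median construction by which Cantarella, Chapman, Reiter and Shonkwiler [7] close a random polygon.

At $h$, the convex function $x\mapsto\sum|U_i-\psi_ix|$ has gradient $-S(u)=0$ and positive definite Hessian

$$K=\sum\psi_i^2P_i/\lambda_i.$$

So $h$ is its unique minimizer, and $U$ determines $(u,h)$. By the implicit function theorem, (3.4) is a diffeomorphism onto an open set. In these coordinates the uniform distribution is

$$dU=\det K\,\prod_i\frac{\lambda_i^{p-1}}{c_i}\;dh\,\nu_0(du), \tag{3.5}$$

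where $\nu_0$ is the measure on $N$ given by the coarea formula for $S$.

To verify (3.5), let $u(U,h)$ have components $(U_i-\psi_ih)/|U_i-\psi_ih|$, and let $\eta_j$ be an approximate identity on $\mathbb R^p$. Integrate a test function of $(U,h)$ against $\eta_j(S(u(U,h)))\,dU\,dh$. Integrating first over $h$ gives $dU/\det K$ in the limit. Alternatively, change variables from $U$ to $u$ with $h$ fixed. Radial projection from the point $\psi_ih$ gives $dU_i=\lambda_i^{p-1}c_i^{-1}du_i$, so the limit is also $\prod(\lambda_i^{p-1}/c_i)\,dh\,\nu_0(du)$.

*Step 2. The profiles.* Fix $u\in N$, evaluate $B,a,b,\sigma$ at $ru$, and put $\alpha_i=\psi_i/\sqrt b$. By (3.2),

$$\alpha_i<2\gamma,\qquad\sigma<2\gamma r_i,\qquad\sum\alpha_i^2=p,\qquad\sum\alpha_i^2P_i=pI-B/b=(p-1)I+O(\sqrt\gamma).$$

Let $M'=3p^{3/2}M$, and write $h=k/((p-1)\sqrt b)$ with $|k|\le M'+1$. Expanding (3.4) gives

$$U_i=u_i+\frac{\alpha_iP_ik}{p-1}+O(\alpha_i^2),$$

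$$\log\lambda_i=-\frac{\alpha_i\,k\cdot u_i}{p-1}-\frac{\alpha_i^2|k|^2}{2(p-1)^2}+O(\alpha_i^3),\qquad\log c_i=-\frac{\alpha_i^2|P_ik|^2}{2(p-1)^2}+O(\alpha_i^3).$$

Now sum over $i$, using $\sum\alpha_iu_i=0$ and $\sum\alpha_i^3\le2p\gamma$. We obtain

$$\frac{S(U)}{\sqrt b}=k+O(\sqrt\gamma),\qquad\log\prod_i\frac{\lambda_i^{p-1}}{c_i}=-\frac{|k|^2}2+O(\sqrt\gamma),\qquad\frac Kb=(p-1)I+O(\sqrt\gamma). \tag{3.6}$$

For $|y|\le M'$ put $e_i(k,y)=r_iU_i-\sigma y$. This equals $r_iu_i+r_iO(\gamma)$, so Lemma 3.1 applies. Since $\sigma/\sqrt b=1/a$,

$$\frac1{\sqrt b}\sum\Psi(e_i(k,y))=\frac{S(U)}{\sqrt b}-\frac1a\int_0^1A(e(k,ty))\,y\,dt=k-y+O(\sqrt\gamma). \tag{3.7}$$

By the contraction and implicit function theorems, (3.7) has exactly one zero $k=k(y)$ in $|k|\le M'+1$. It satisfies $k(0)=0$ and $k(y)=y+O(\sqrt\gamma)$. At the corresponding sample, $\sigma y$ solves the estimating equation and the Hessian $A$ is positive definite. Hence $T=\sigma y$.

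Change variables from $k$ to $y$, which costs one derivative. By (3.5) and (3.6), the density of $y$ for fixed $u$ is proportional to

$$\exp\{-|y|^2/2+O(\sqrt\gamma)\},$$

with the error bounded in $C^4$. At the same sample write $s=\sigma\zeta(y)$. By Lemma 3.1, $\hat\sigma/\sigma=1+O(\gamma)$ and $\hat\Gamma/\gamma=\Gamma(ru)/\gamma+O(\sqrt\gamma)$. Therefore

$$\zeta(y)=\zeta(0)+O(\sqrt\gamma),\qquad\kappa:=\zeta(0)^2\le p-2. \tag{3.8}$$

Put $s_u=\sigma\sqrt\kappa$. If $\kappa>0$, set $y=\sqrt\kappa\,\tilde y$ with $\tilde y\in\mathbb B_M$. Then $T=s_u\tilde y$, the density of $\tilde y$ is proportional to $w_\kappa(\tilde y)e^{O(\sqrt\gamma)}$, and

$$s/s_u=\zeta(\sqrt\kappa\,\tilde y)/\sqrt\kappa.$$

This ratio is $1$ at $\tilde y=0$. Its derivatives of order $j=1,\dots,4$ are at most $C\kappa^{(j-1)/2}\sqrt\gamma$. So for small $\gamma$ we have an $\varepsilon$-profile, however small $\kappa$ may be.

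Let $\mathcal E$ consist of the samples so obtained from all $u\in N$ with $s_u>0$ and all $\tilde y\in\mathbb B_M$. Condition (ii) of Theorem 2.1 holds.

*Step 3. The complement of $\mathcal E$.* Suppose a sample $rU$ has $|T|<14s$. We must show that it lies in $\mathcal E$.

We have $\hat\Gamma<\gamma$, $\sum\Psi(\hat e_i)=0$, and $|T|<14\sqrt{p-2}\,\hat\sigma\le C\gamma|\hat e_i|$. Lemma 3.1 thus applies to the lists $\hat e+tT$, $0\le t\le1$. It gives $\Gamma(rU)<2\gamma$, $\psi_i\le C\gamma\hat b^{1/2}$, and

$$|S(U)|=\Big|\int_0^1A(\hat e+tT)\,T\,dt\Big|\le2\hat a|T|\le C_1\hat b^{1/2},\qquad C_1=28\sqrt{p-2}.$$

On the ball $|h|\le2C_1\hat b^{-1/2}$, the Hessian of $\sum|U_i-\psi_ih|$ is $\hat b\{(p-1)I+O(\sqrt\gamma)\}\ge\hat bI$. Its gradient at $0$ is $-S(U)$. Its radial derivative is therefore positive on the boundary, and it has a critical point $h$ inside the ball.

Put $u=u(U,h)$. Then $S(u)=0$ and $r_iu_i=\hat e_i+|\hat e_i|O(\gamma)$. By Lemma 3.1, $u\in N$, and the values of $b$ and $\sigma$ at $ru$ are $\hat b(1+O(\gamma))$ and $\hat\sigma(1+O(\gamma))$.

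It follows that $k=(p-1)\sqrt b\,h$ and $y=T/\sigma$ both have norm at most $M'$. They make (3.7) vanish, so $k=k(y)$. The derivative bound in (3.8) now gives

$$|s-s_u|=\sigma|\zeta(y)-\zeta(0)|\le C\sqrt\gamma\,|T|\le s/2.$$

Hence $s_u\ge s/2>0$ and $|T|<28s_u\le Ms_u$, so the sample lies in $\mathcal E$. Every restriction placed on $\gamma$ has involved only $p$, $L$ and $\chi$. This proves (i).

For (ii), it suffices by Theorem 2.1 to show that $P(s>0)>0$. Let $\rho>0$ be in the support of $r_1$, and write $n=2pq+j$ with $2\le j\le2p+1$. Choose as directions $q$ copies of each of the $2p$ signed coordinate vectors, together with $j$ equally spaced points on a great circle. Give them all radius $\rho$.

For large $n$ this sample has $T=0$, and (3.2) gives $\hat\Gamma\le C(p)n^{-1/4}$. Once this is less than $\gamma/2$, the implicit function theorem shows that $s>0$ on a neighborhood of the sample. That neighborhood has positive probability.

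For (iii), let $Z_i=X_i-\theta$. The moment conditions, (3.1) and the Cauchy–Schwarz inequality make $D\Psi(Z_1)$ integrable. By the law of large numbers and spherical symmetry, $A(Z)/n\to a_0I$ and $B(Z)/n\to b_0I$, where $b_0/a_0^2=\tau^2$. Also $\max_i\psi(r_i)^2$ and $\max_ir_i^{-2}$ are $o_P(n)$. Hence $\Gamma(Z)\to0$ in probability.

Apply Lemma 3.1 with arbitrarily small values of its parameter. It shows that the same limits hold for the lists $Z-t$, uniformly on $|t|\le C/\sqrt n$ for each fixed $C$. On this ball,

$$\sum\Psi(Z_i-t)=\sum\Psi(Z_i)-n(a_0I+o_P(1))t.$$

Since $\sum\Psi(Z_i)=O_P(\sqrt n)$, convexity places $T-\theta$ in the ball with probability close to one when $C$ is large, as in [15]. Thus

$$\sqrt n(T-\theta)=(a_0\sqrt n)^{-1}\sum\Psi(Z_i)+o_P(1),$$

while $\hat\Gamma\to0$ and $n\hat\sigma^2\to\tau^2$ in probability. The central limit theorem and the continuity of $J_v(x)$ in $(v,x)$ finish the proof. ∎

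## 4. Examples

**4.1. The sample mean.** For $\psi(t)=t$ we have $T=\bar X$ and

$$\hat\sigma^2=\frac1{pn^2}\sum|X_i-\bar X|^2.$$

Take quadratic loss and $\theta=0$, under the conditions of Theorem 3.1(iii). Since $|\delta|\le|\bar X|$ and $n|\bar X|^2$ is uniformly integrable,

$$R(\delta,0)/R(\bar X,0)\to E|J_{p-2}(W)|^2/p<2/p.$$

The restriction $p\ge3$ is necessary for strict improvement, because for $p\le2$ the mean of a normal sample is admissible under quadratic loss [17].

**4.2. The spatial median.** For $\psi\equiv1$, $T$ minimizes $\sum|X_i-t|$ and

$$\hat\sigma^2=\frac{np}{(p-1)^2}\Big(\sum|X_i-T|^{-1}\Big)^{-2}.$$

Part (iii) now needs only $Er_1^{-2}<\infty$. This holds for every bounded density, including the multivariate Cauchy. The theorem also covers $\psi(t)=t^{q-1}$ for $q>1$, and the smooth Huber score $\psi(t)=t/\sqrt{1+t^2}$.

**4.3. Failure of the unmodified plug-in rule.** Let $\delta^0=J_{(p-2)\hat\sigma^2}(\bar X)$, with $\hat\sigma^2$ as in 4.1. For no $n\ge2$ is $\delta^0$ uniformly as good as $\bar X$.

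To see this, let the errors be i.i.d., each equally likely to be $0$ or uniform on the unit sphere. Condition on the number $j$ of nonzero errors. If $j=0$, both estimators equal $\theta$.

If $j\ge1$, then $\hat\sigma^2=(j-n|Y|^2)/(pn^2)$. For large fixed $|\theta|$, the error $\delta^0-\theta$ is thus a bi-Lipschitz function of $Y$. It vanishes at a point $y_j$ with $0<|y_j|<1/n$. There are three cases:

- For $j=1$, $|nY|=1$.
- For $j=2$, $nY$ has density proportional to $|x|^{-1}(4-|x|^2)^{(p-3)/2}$ on $|x|<2$.
- For $j\ge3$, its density is bounded, by (2.3).

As $r\to0$ we therefore have, for some $c>0$,

$$E\ell_r(\delta^0-\theta)=2^{-n}r^2+O(r^{p+2}),\qquad E\ell_r(\bar X-\theta)\ge2^{-n}r^2+cr^{p+1}.$$

So for small $r$, $\delta^0$ has the larger risk at this $\theta$ under $f(t)=\min(t,r^2)$.

## 5. General equivariant estimators

Now let $T$ be any measurable equivariant estimator. Call a sample $x$ *regular* if $T$ is infinitely differentiable near $x$, no residual $x_i-T(x)$ vanishes, and the matrix

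$$\sum_i(D_iT)\,P_i\,(D_iT)' \tag{5.1}$$

is nonsingular. Here $D_iT$ is the derivative with respect to $x_i$, and $P_i$ is the projection orthogonal to the $i$th residual. The regular samples form an open invariant set $\mathcal U$.

**Theorem 5.1.** *Let $p\ge3$. There is an invariant statistic $s$, positive exactly on $\mathcal U$, such that $J_{s^2}(T)$ is uniformly as good as $T$. Its risk is strictly smaller at every $\theta$ if $P(X\in\mathcal U)>0$, $f$ is strictly increasing and $T$ has finite risk.*

**Proof.** Let $N=\{z\in\mathcal U:T(z)=0\}$, and write $z+y$ for the sample $z$ translated by $y$. Each point of $\mathcal U$ is uniquely of the form $z+y$ with $z\in N$. We shall choose an orthogonally invariant $s>0$ on $N$, and put $s(z+y)=s(z)$ on $\mathcal U$ and $s=0$ elsewhere.

For $z\in N$ and $h\in\mathbb R^p$ define

$$\Phi_0(z,h)_i=|z_i|\,\frac{z_i+P_i(D_iT)'h}{|z_i+P_i(D_iT)'h|}.$$

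The $h$-derivative of $T\circ\Phi_0$ at $h=0$ is (5.1). Apply the inverse function theorem along a submanifold [9, Chapter 1, §8] to $\Phi_0$ and to $(z,h)\mapsto(z,T(\Phi_0(z,h)))$. This gives a diffeomorphism $\Phi$ from a neighborhood of $N\times\{0\}$ onto a neighborhood of $N$ in $\mathcal U$, with

$$\Phi(z,0)=z,\qquad T(\Phi(z,y))=y,\qquad|\Phi(z,y)_i|=|z_i|.$$

By (5.1), the radii and $T$ together form a submersion at points of $N$. For fixed radii, the sampling distribution in these coordinates is therefore $\omega(z,y)\,dy\,\nu(dz)$. Here $\nu$ is a multiple of surface measure on the part of $N$ with those radii. The function $\omega$ is smooth and positive on the whole domain of $\Phi$.

Define $\pi$ and $\tilde\pi$ near $N\times\{0\}$ by

$$\Phi(z,y)=\pi(z,y)+y,\qquad z+y=\Phi(\tilde\pi(z,y),y).$$

Both are smooth maps into $N$ that equal $z$ at $y=0$.

Cover $N$ by compact sets $K_j$ lying in the interiors of a locally finite family of compact sets $K_j'$. For $z\in K_j$ and $|y|$ below some positive bound depending on $j$, both maps are defined and take values in $K_j'$. Suppose that $s$ and its first four derivatives are at most $\eta_j$ on $K_j'$. We show that Theorem 2.1 applies if the $\eta_j$ are small enough.

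For $z\in K_j$ put $s_z=s(z)$ and

$$w_z(y)=\frac{\omega(z,s_zy)}{\omega(z,0)},\qquad\sqrt{v_z(y)}=\frac{s(\pi(z,s_zy))}{s_z},\qquad y\in\mathbb B_M.$$

Both functions equal $1$ at $0$, and their derivatives of orders $1$ to $4$ are at most $C_j\eta_j$. So for small $\eta_j$, $(w_z,v_z)$ is an $\varepsilon$-profile with $\kappa=0$. Let $\mathcal E$ consist of the samples $\Phi(z,s_zy)$, $y\in\mathbb B_M$, that have the given radii.

A sample with $|T|<14s$ is of the form $z'+T$ with $z'$ in some $K_j$. For small $\eta_j$ it equals $\Phi(z,T)$, where $z=\tilde\pi(z',T)$, and

$$|s(z)-s(z')|\le C_j\eta_j|T|\le s(z')/2.$$

Then $|T|<28s_z$, so the sample lies in $\mathcal E$. Both conditions of Theorem 2.1 hold.

It remains to find such an $s$. Choose smooth, nonnegative, compactly supported functions $\varphi_k$ whose positivity sets cover $N$, and average each over the orthogonal group. The support of each meets only finitely many $K_j'$. We can therefore choose $c_k>0$ with $\|c_k\varphi_k\|_{C^4(K_j')}\le2^{-k}\eta_j$ for all $j$. Take $s=\sum_{k\ge1}c_k\varphi_k$. ∎

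**Corollary 5.1.** *Let $p\ge3$ and $n\ge3$. For strictly increasing $f$ and finite risk, the improvement in Theorem 5.1 is strict at every $\theta$ in each of the following cases.*

(i) *$T$ is an M-estimator of Section 3, and the observations are i.i.d. and nondegenerate.*

(ii) *$T$ is infinitely differentiable and symmetric in its arguments, and the observations are independent with positive densities.*

**Proof.** Take as the sample a regular planar $n$-gon with center $0$ and radius $\rho$. Then $T$ is fixed by every orthogonal map that permutes the vertices, so $T=0$. Also $\sum P_i$ is positive definite, since $n\ge3$.

In case (i), $A\ge(\psi(\rho)/\rho)\sum P_i$ and $D_iT=A^{-1}D\Psi(x_i)$. So (5.1) equals $(\psi(\rho)/\rho)^2A^{-1}(\sum P_i)A^{-1}$, and the sample is regular for every $\rho>0$. Choose $\rho$ in the support of $r_1$.

In case (ii), symmetry and translation equivariance give $D_iT(0)=I/n$. So (5.1) tends to $n^{-2}\sum P_i$ as $\rho\to0$, and the sample is regular for small $\rho$.

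In both cases the open set $\mathcal U$ meets the support of the sampling distribution. ∎

Case (ii) includes the Pitman estimator computed from a multivariate $t$ model, and the improvement holds whether or not that model is correct.

Some condition on $T$ is necessary. Let $n=p+1$, and let $T$ be the center of the sphere through the observations, or their mean if they are affinely dependent. When the observations are uniform on a sphere, $T=\theta$ almost surely. An estimator uniformly as good as $T$ must then agree with $T$ almost surely for every center and radius, and hence Lebesgue almost everywhere. It cannot have smaller risk under any distribution with a density.

## References

[1] Baranchik, A. J. (1964). Multiple regression and estimation of the mean of a multivariate normal distribution. Technical Report 51, Stanford Univ.

[2] Brandwein, A. C. and Strawderman, W. E. (1980). Minimax estimation of location parameters for spherically symmetric distributions with concave loss. *Ann. Statist.* **8** 279–284.

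[3] Brandwein, A. C. and Strawderman, W. E. (1991). Generalizations of James–Stein estimators under spherical symmetry. *Ann. Statist.* **19** 1639–1650.

[4] Brandwein, A. C. and Strawderman, W. E. (2012). Stein estimation for spherically symmetric distributions: recent developments. *Statist. Sci.* **27** 11–23.

[5] Brown, L. D. (1966). On the admissibility of invariant estimators of one or more location parameters. *Ann. Math. Statist.* **37** 1087–1136.

[6] Brown, L. D. and Hwang, J. T. (1989). Universal domination and stochastic domination: U-admissibility and U-inadmissibility of the least squares estimator. *Ann. Statist.* **17** 252–267.

[7] Cantarella, J., Chapman, K., Reiter, P. and Shonkwiler, C. (2018). Open and closed random walks with fixed edgelengths in $\mathbb R^d$. arXiv:1806.00079.

[8] Cellier, D. and Fourdrinier, D. (1995). Shrinkage estimators under spherical symmetry for the general linear model. *J. Multivariate Anal.* **52** 338–351.

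[9] Guillemin, V. and Pollack, A. (1974). *Differential Topology.* Prentice-Hall.

[10] Hansen, B. E. (2016). Efficient shrinkage in parametric models. *J. Econometrics* **190** 115–132.

[11] Hwang, J. T. (1985). Universal domination and stochastic domination: estimation simultaneously under a broad class of loss functions. *Ann. Statist.* **13** 295–314.

[12] Hwang, J. T. and Casella, G. (1982). Minimax confidence sets for the mean of a multivariate normal distribution. *Ann. Statist.* **10** 868–881.

[13] James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp. Math. Statist. Probab.* **1** 361–379.

[14] Kubokawa, T., Marchand, É. and Strawderman, W. E. (2015). On improved shrinkage estimators for concave loss. *Statist. Probab. Lett.* **96** 241–246.

[15] Niemiro, W. (1992). Asymptotics for M-estimators defined by convex minimization. *Ann. Statist.* **20** 1514–1533.

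[16] Sen, P. K. and Saleh, A. K. Md. E. (1985). On some shrinkage estimators of multivariate location. *Ann. Statist.* **13** 272–281.

[17] Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Symp. Math. Statist. Probab.* **1** 197–206.
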